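\documentclass[reqno,10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A sharp order--level condition for data assimilation]{A sharp order--level condition for mesh-free data assimilation without hyperviscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Biswas, Brown and Martinez proved that nudging with a mesh-free interpolant of order $m$ and level $k$ synchronizes periodic two-dimensional flows in $H^m$ when $k\le 2+p$, where $(-\Delta)^{1+p}$ is the leading dissipation. For the Navier--Stokes equations this allows only $k\le2$. We prove synchronization without hyperviscosity, in every Sobolev norm, when $k\le m+2$. This admits point measurements of velocity derivatives of any order. The force, the data and the range of the interpolant are assumed smooth. The cover is quasi-uniform, or consists of convex patches on which polynomials of degree less than $m$ are reproduced. The reference flow and the initial guess lie in an explicit absorbing set containing zero. For a force of fixed shape, the conditions on the gain and the resolution keep the usual form $\mu\gtrsim\nu G\log G$, $\mu h^2\lesssim\nu$. Counterexamples show that $k\le m+2$ cannot be relaxed in this class, and that the restriction on the initial guess cannot be dropped when $k=m+2\ge3$. For interpolants of level two, such as nodal ones, we also obtain synchronization in every Sobolev norm under no-slip conditions, for large gain and fine resolution.
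\end{abstract}

\maketitle

{\noindent\small\textbf{Keywords:} continuous data assimilation, nudging, 2D Navier--Stokes equations, mesh-free interpolants, higher-order synchronization, uniformly local estimates}

\section{Introduction}

Continuous data assimilation aims to recover a solution of an evolution equation from finitely many measurements taken over time. The standard test case is the two-dimensional Navier--Stokes system
\begin{equation}\label{nse}
\partial_tu-\nu\Delta u+P_\sigma(u\cdot\nabla)u=P_\sigma f,\qquad \nabla\cdot u=0,
\end{equation}
with viscosity $\nu$, time-independent force $f$ and Leray projection $P_\sigma$. In the algorithm of Azouani, Olson and Titi \cite{AOT}, the measurements are assembled into an interpolant $Iu$ of resolution $h$, and one solves
\begin{equation}\label{ng}
\partial_tv-\nu\Delta v+P_\sigma(v\cdot\nabla)v=P_\sigma f-\mu P_\sigma I(v-u),\qquad \nabla\cdot v=0,
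\end{equation}
from a guess $v_0$. On the torus, $v-u$ decays exponentially in $H^1$ if $\mu h^2\lesssim\nu$ and $\mu\gtrsim\nu G\log G$, where $G$ is the Grashof number. For Fourier observations, convergence in analytic norms was proved in \cite{BM}.

Biswas, Brown and Martinez \cite{BBM} studied higher-order convergence for local observations. Following the partition of unity method \cite{BaM}, they build $I$ from local operators described by two integers. The \emph{order} $m$ is the number of derivatives of the interpolation error that are controlled, and the \emph{level} $k$ is the number of derivatives of the signal needed to control them. Their main result, \cite[Theorem 4.5]{BBM}, gives synchronization in $H^m$ after a term $\gamma(-\Delta)^{1+p}$ is added to both equations, provided that
\begin{equation}\label{old}
1+m\le k\le 2+p .
\end{equation}
For \eqref{nse} itself $p=0$, so $k\le2$ and $m\le1$. Their second result, \cite[Theorem 4.6]{BBM}, needs no hyperviscosity, but it concerns optimal interpolants, which by definition also obey estimates of level at most two. Point values of derivatives are covered by neither theorem when $p=0$. For example, the Taylor polynomial of degree $d$ has level $d+2$, and \eqref{old} asks for $p\ge d$. We know of no later synchronization theorem for \eqref{nse}, \eqref{ng} with general interpolants of level above two. Higher-order convergence under no-slip conditions, in particular from nodal values, was left open in \cite[Remark 4.8]{BBM}.

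We show that the Laplacian can compensate for an arbitrarily high level, as long as the difference between level and order is at most two. With no hyperviscosity, \eqref{old} can be replaced by
\begin{equation}\label{new}
1+m\le k\le m+2
\end{equation}
on quasi-uniform covers, and also on covers by convex patches of arbitrary relative sizes if polynomials of degree less than $m$ are reproduced. For smooth forces, data and interpolants, the convergence holds in every Sobolev norm. The conditions on $\mu$ and $h$ scale as in \cite{AOT}, with constants that depend on the shape of the force. We require $v_0$ to lie in an absorbing set of \eqref{nse}, and $v_0=0$ is always allowed. We prove that \eqref{new} cannot be relaxed in general, and that some restriction on $v_0$ is necessary when $k=m+2\ge3$. We also answer the no-slip question for finite covers and level two.

Passing from $H^1$ decay to decay in higher norms is a matter of parabolic smoothing; a recent instance, from $L^2$ to $H^1$, is \cite[Theorem 8.1]{Ga}. The difficulty for $k\ge3$ is the $H^1$ decay itself, because the feedback is not controlled by the dissipation of enstrophy. A higher norm must be estimated at the same time, and the nonlinearity does not cancel there. The usual global estimates then call for $\mu\gtrsim\nu^{-1}\|\nabla(v-u)\|_{L^2}^2$, which may be of size $\nu G^2$. We instead estimate $v$ on regions of size $(\nu/\mu)^{1/2}$ that move with the flow. This combines weighted uniformly local estimates, as in \cite{Ze}, with localization along an averaged flow, as in \cite{Va}. To avoid losing a logarithm in the Biot--Savart law, we write the vorticity created by the interpolation error as the curl of an impulse variable \cite{Os}, whose equation contains no pressure.

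Section~\ref{s:pre} fixes the setting. Section~\ref{s:int} isolates the property of $I$ that we use and verifies it for mesh-free operators. The results are stated in Section~\ref{s:main} and proved in Section~\ref{s:proofs}. The smoothing argument is given in Appendix~\ref{s:app}.

\section{Mathematical Preliminaries}\label{s:pre}

Except in Theorem~\ref{t:two}(ii), we work on $\T^2=(\R/2\pi\mathbb Z)^2$ and identify functions with their periodic extensions. Then $P_\sigma$ projects onto mean-free, divergence-free fields, and $f,u_0,v_0$ are assumed to be smooth fields of this kind. We write $\|\cdot\|$ for the $L^2$ norm on the whole domain, $\nabla^j\phi$ for the tensor of derivatives of order $j$, and $\|\phi\|_{\dot H^j}=\|\nabla^j\phi\|$. A divergence-free field $b$ satisfies $\Delta b=\nabla^\perp\curl b$, where $\nabla^\perp=(-\partial_2,\partial_1)$, and $\|\nabla^{j+1}b\|=\|\nabla^j\curl b\|$. Throughout,
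\[
w=v-u,\quad e=w-Iw,\quad \omega=\curl u,\quad \zeta=\curl v,\quad \xi=\curl w,\quad g=\curl f .
\]
The Grashof number and its higher-order versions are
\[
G=\nu^{-2}\|f\|,\qquad G_j=\nu^{-2}\|\nabla^jf\| .
\]
The ratios $G_j/G$ are the shape factors of the force. We use the classical facts that $u$ is global, smooth and bounded in every $H^s$ for $t\ge0$, and that
\begin{equation}\label{pal}
\int_0^t\|\Delta u\|^2\,ds\le\nu^2G^2t+\nu^{-1}\|\nabla u_0\|^2;
\end{equation}
see \cite{CF} and \cite[Theorem 4.1]{BBM}. We also need the following consequence of Nash's argument \cite{Na}.

\begin{Prop}\label{p:nash}
There is an absolute constant $C$ such that $\limsup_{t\to\infty}\|\omega(t)\|_{L^\infty}\le C\nu G_1$.
\end{Prop}

\begin{proof}
Let $\theta$ be a mean-free solution of $\partial_t\theta+u\cdot\nabla\theta=\nu\Delta\theta$. Its $L^1$ norm does not increase. The energy identity and Nash's inequality $\|\theta\|^2\le C\|\theta\|_{L^1}\|\nabla\theta\|$ therefore give $\|\theta(s+t)\|\le C(\nu t)^{-1/2}\|\theta(s)\|_{L^1}$. The adjoint equation has the same form, so by duality the same bound holds from $L^2$ to $L^\infty$. Using the exponential decay in $L^2$ on the first half of the time interval, we get
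\[
\|\theta(s+t)\|_{L^\infty}\le C(\nu t)^{-1/2}e^{-\nu t/2}\|\theta(s)\| .
\]
Apply Duhamel's formula to the vorticity equation, whose source satisfies $\|g\|=\nu^2G_1$.
\end{proof}

\section{Mesh-Free Interpolants and Balanced Operators}\label{s:int}

We recall the construction of \cite[Section 3]{BBM}, collecting its constants in one number $\Lambda\ge1$. Fix integers $m\ge0$ and $k\ge m+1$. Let $\{Q_q\}$ be a finite cover of $\T^2$ by open connected patches of diameters $h_q\le1$, with each point in at most $\Lambda$ patches, and let $h=\max_qh_q$. The cover is \emph{quasi-uniform} if $h\le\Lambda h_q$ for all $q$. Let $\psi_q\in C_c^\infty(Q_q)$ satisfy $\sum_q\psi_q=1$ and $|\nabla^i\psi_q|\le\Lambda h_q^{-i}$ for $0\le i\le k$.

\begin{Def}
A \emph{mesh-free interpolant of order $m$ and level $k$} is an operator $I\phi=\sum_q\psi_qI^{(q)}\phi$, where each $I^{(q)}:H^k(Q_q)^2\to C^\infty(\overline{Q_q})^2$ is linear, has finite rank, and satisfies
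\begin{equation}\label{loc}
\|\nabla^i(\phi-I^{(q)}\phi)\|_{L^2(Q_q)}\le\Lambda\sum_{j=i+1}^kh_q^{j-i}\|\nabla^j\phi\|_{L^2(Q_q)},\qquad 0\le i\le m .
\end{equation}
\end{Def}

Scalar operators acting on each component are a special case. The smoothness of the range is only a qualitative assumption. Our synchronization proof uses the following property alone.

\begin{Def}
A finite-rank linear operator $I:H^{m+2}(\T^2)^2\to C^\infty(\T^2)^2$ is \emph{balanced of index $m$} at scale $h$, with constant $\kappa\ge1$, if for all $\phi$, all $x\in\R^2$ and $\ell\in\{0,m\}$,
\begin{equation}\label{bal}
h^\ell\|\nabla^\ell(\phi-I\phi)\|_{L^2(B(x,h))}\le\kappa\sum_{j=1}^{m+2}h^j\|\nabla^j\phi\|_{L^2(B(x,3h))}.
\end{equation}
\end{Def}

\begin{Prop}\label{p:bal}
Let $I$ be a mesh-free interpolant of order $m$ and level $k$. If $k\le m+2$, then $I$ is balanced of index $m$ in each of the following cases:
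\begin{itemize}
\item[(a)] the cover is quasi-uniform, or $m\le1$;
\item[(b)] the patches are convex and every $I^{(q)}$ reproduces polynomials of degree less than $m$.
\end{itemize}
For any order and level, the following operators are balanced of index $\max\{k-2,0\}$:
\begin{itemize}
\item[(c)] $I$ itself, if the cover is quasi-uniform, each $Q_q$ is convex and contains a disc of radius $h_q/\Lambda$, and each $I^{(q)}$ takes values in polynomials of degree at most $\Lambda$;
\item[(d)] $\phi\mapsto\rho_h*I\phi$, on any cover, where $\rho_h$ is the standard mollifier supported in $B(0,h)$.
\end{itemize}
In all cases the scale is $h$, and $\kappa$ depends only on $k$ and $\Lambda$.
\end{Prop}

\begin{proof}
We have $\phi-I\phi=\sum_q\psi_q(\phi-I^{(q)}\phi)$. For $\ell\le m$, the Leibniz rule and \eqref{loc} give
\begin{equation}\label{leib}
\|\nabla^\ell(\psi_q(\phi-I^{(q)}\phi))\|\le C\sum_{j=1}^kh_q^{j-\ell}\|\nabla^j\phi\|_{L^2(Q_q)} .
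\end{equation}
A patch that meets $B(x,r)$ lies in $B(x,r+h)$. By the bounded overlap, on any cover,
\begin{equation}\label{zero}
\|\phi-I\phi\|_{L^2(B(x,r))}\le C\sum_{j=1}^kh^j\|\nabla^j\phi\|_{L^2(B(x,r+h))}.
\end{equation}
The same summation gives \eqref{bal} for $\ell=m$ whenever $h_q^{j-m}\le Ch^{j-m}$ for all $j$ that occur in \eqref{leib}. This proves (a).

In case (b), subtract from $\phi$ the polynomial of degree less than $m$ for which all derivatives of the difference of order less than $m$ have mean zero on $Q_q$. The left side of \eqref{leib} is unchanged. The Poincar\'e constant of a convex set is at most its diameter, so the terms with $j<m$ are now bounded by the term with $j=m$. The remaining terms satisfy $h_q^{j-m}\le h^{j-m}$.

In case (c), let $\bar\phi$ be the mean of $\phi$ on $Q_q$. For $1\le i\le k$, the inverse inequality for polynomials, \eqref{loc} and the Poincar\'e inequality give
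\[
h_q^i\|\nabla^iI^{(q)}\phi\|_{L^2(Q_q)}\le C\|I^{(q)}\phi-\bar\phi\|_{L^2(Q_q)}\le C\sum_{j=1}^kh_q^j\|\nabla^j\phi\|_{L^2(Q_q)} .
\]
Hence \eqref{leib} holds for all $\ell\le k$, and we conclude as in (a).

In case (d), write $\phi-\rho_h*I\phi=(\phi-\rho_h*\phi)+\rho_h*(\phi-I\phi)$. The first term contributes at most $h^{\ell+1}\|\nabla^{\ell+1}\phi\|_{L^2(B(x,2h))}$ to the left side of \eqref{bal}. The second contributes at most $C\|\phi-I\phi\|_{L^2(B(x,2h))}$, to which \eqref{zero} applies.
\end{proof}

\subsection{Examples}
Suppose that each $Q_q$ is convex and contains a disc of radius comparable to $h_q$. The Taylor polynomial of degree $d$ at a point of $Q_q$ has order $d$ and level $d+2$, by the embedding $H^{d+2}\subset C^d$ and the Bramble--Hilbert lemma \cite[Chapter 4]{BS}. It falls under (b), with no condition on the relative sizes of the patches. So do the Sobolev, Lagrange and volume element polynomials of \cite[Section 3.1]{BBM}. Families that mix these types and degrees may have $k>m+2$, and they fall under (c) on quasi-uniform covers. The operator in (d) uses the same measurements as $I$. Filtering an interpolant was proposed, for a different algorithm, in \cite{COT}.

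\section{Statements of Main Results}\label{s:main}

Fix $m\ge0$. The constants $\delta\in(0,1)$ and $C_*\ge1$ below depend only on $m$ and are determined in the proofs. We assume
\begin{equation}\label{mu}
\frac\mu\nu\ge C_*\left(1+G_1\log(2+G_1)+G_{m+3}^{2/(m+5)}\right).
\end{equation}
For a force of fixed shape and large $G$, this reads $\mu\gtrsim\nu G\log G$. Put $\lambda=(\mu/\nu)^{1/2}$ and $L_\mu=1+\log\lambda$. Let $\B_\mu$ be the set of smooth, mean-free, divergence-free fields $b$ with
\begin{equation}\label{ball}
L_\mu\|\curl b\|_{L^\infty}+\sum_{j=1}^{m+2}\lambda^{1-j}\|\nabla^jb\|_{L^\infty}\le\delta\mu .
\end{equation}
It contains $0$, and it contains any given smooth field of this kind once $\mu$ is large.

\begin{Thm}\label{t:abs}
If \eqref{mu} holds, then for every solution $u$ of \eqref{nse} there is $t_0$ such that $u(t)\in\B_\mu$ for all $t\ge t_0$.
\end{Thm}

After a shift of time we may take $t_0=0$. Our main result is the following.

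\begin{Thm}\label{t:main}
Let $I$ be balanced of index $m$ at scale $h$ with constant $\kappa$. In particular, $I$ may be a mesh-free interpolant of order $m$ and level $k\le m+2$ that satisfies (a) or (b) of Proposition~\ref{p:bal}. Assume \eqref{mu} and
\begin{equation}\label{h}
\kappa^2\mu h^2\le\delta^2\nu .
\end{equation}
Let $u$ solve \eqref{nse} with $u(t)\in\B_\mu$ for all $t\ge0$, and let $v_0\in\B_\mu$. Then \eqref{ng} has a unique global smooth solution, and
\begin{equation}\label{decay}
\mathcal N(w(t))\le e^{-\mu t}\mathcal N(w(0)),\qquad \mathcal N(w)=\frac\mu\nu\|w\|^2+\|\nabla w\|^2+h^{2m}\|\nabla^{m+1}w\|^2 .
\end{equation}
Moreover, for every $s\ge0$ there is a constant $C_s$, independent of $t$, such that
\begin{equation}\label{all}
\|v(t)-u(t)\|_{H^s}\le C_se^{-\mu t/2}.
\end{equation}
\end{Thm}

We next show that the hypotheses $k\le m+2$ and $v_0\in\B_\mu$ are not artifacts of the proof. An \emph{$\varepsilon$-perturbation} of a mesh-free interpolant $I$ is an operator $J=\sum_q\psi_q(I^{(q)}+R^{(q)})$, where each $R^{(q)}$ has rank at most one, has smooth range, and satisfies
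\[
\|\nabla^iR^{(q)}\phi\|_{L^2(Q_q)}\le\varepsilon h_q^{k-i}\|\nabla^k\phi\|_{L^2(Q_q)},\qquad 0\le i\le m .
\]
It has the same cover, order and level as $I$, with $\Lambda+\varepsilon$ in place of $\Lambda$. Its local operators act in the same way on polynomials of degree less than $k$. Thus it inherits (a) or (b) from $I$.

\begin{Thm}\label{t:sharp}
Let $I$ be any mesh-free interpolant of order $m$ and level $k$, and let $\mu,\nu,\varepsilon>0$ be arbitrary.
\begin{itemize}
\item[(i)] If $k\ge m+3$, there are an $\varepsilon$-perturbation $J$ and an integer $n\ge1$ with the following property. For every $a\ne0$, if $u=(a\sin nx_2,0)$ is the steady flow driven by $f=\nu n^2u$, then $v\equiv0$ solves \eqref{ng} with $J$ in place of $I$.
\item[(ii)] If $k=m+2\ge3$, there is an $\varepsilon$-perturbation $J$ for which \eqref{ng}, with $f=0$ and $u=0$, has a nonzero smooth steady solution.
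\end{itemize}
\end{Thm}

In (i), if $\mu>C_*\nu$ and $a$ is small, then \eqref{mu} holds and $u,v_0\in\B_\mu$. So for $k\ge m+3$, no choice of gain and resolution in terms of the constants in \eqref{loc} can ensure synchronization.

The last theorem concerns level two. Here the initial guess is unrestricted on the torus, and boundaries can be treated.

\begin{Thm}\label{t:two}
Let $\Omega$ be $\T^2$ or a bounded planar domain with smooth boundary. Let $I:H^2(\Omega)^2\to C^\infty(\overline\Omega)^2$ be linear and of finite rank, and suppose that for some $\kappa\ge1$,
\begin{equation}\label{two}
\|\phi-I\phi\|\le\kappa\left(h\|\nabla\phi\|+h^2\|\nabla^2\phi\|\right).
\end{equation}
Assume $\kappa^2\mu h^2\le c\nu$, where $c=c(\Omega)>0$ is sufficiently small.
\begin{itemize}
\item[(i)] If $\Omega=\T^2$ and $\mu\ge C\nu(1+G\log(2+G))$, with $C$ a sufficiently large absolute constant, then \eqref{all} holds for all smooth $u_0,v_0$ and all $s$.
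\item[(ii)] Let $\Omega$ be bounded, impose no-slip conditions, and let $f\in C^\infty(\overline\Omega)^2$. For every $\varrho>0$ there is $\mu_0=\mu_0(\Omega,\nu,f,\varrho)$ such that the following holds for $\mu\ge\mu_0$. If $u$ lies on the global attractor and $v_0\in H^1_0(\Omega)^2$ is divergence-free with $\|\nabla v_0\|\le\varrho$, then \eqref{ng} has a unique global strong solution, and \eqref{all} holds for all $s$ and all $t\ge1$.
\end{itemize}
\end{Thm}

\begin{Rmk}
Inequality \eqref{two} is the standard estimate for nodal values \cite{AOT}. Thus one velocity value per patch, glued by a smooth partition of unity, gives convergence of all derivatives. The $H^1$ decay in Theorem~\ref{t:two} follows the method of \cite{AOT}; the addition is the higher-order conclusion.
\end{Rmk}

\begin{Rmk}
Theorem~\ref{t:abs} says that, for a force of fixed shape, the flow is regular at the length $(G\log G)^{-1/2}$. For analytic forces this length was found by Kukavica \cite{Ku}. We prove the finite-order version that we need.
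\end{Rmk}

\begin{Rmk}
Unlike the condition in Theorem~\ref{t:two}(i), condition \eqref{mu} involves the shape of $f$. Theorem~\ref{t:sharp} concerns classes of interpolants, and does not assert that the Taylor interpolant itself fails for large data. We do not decide whether $v_0$ must be restricted when $k=m+1\ge3$. Under no-slip conditions we do not treat levels above two or infinite covers.
\end{Rmk}

\section{Proofs of Main Results}\label{s:proofs}

Up to the end of Section~\ref{ss:sync}, $C$ denotes constants depending only on $m$, or on the integer $n$ in the lemmas. We first rescale, replacing $u$ by $(\nu\lambda)^{-1}u(t/\mu,x/\lambda)$, and likewise $v$. Then $\nu=\mu=1$ and the period is $2\pi\lambda$, with $\lambda\ge1$. The operator $I$ is balanced at scale $\lambda h$, which we rename $h$. Conditions \eqref{h} and \eqref{ball} become
\begin{equation}\label{resc}
\kappa h\le\delta,\qquad L_\mu\|\curl b\|_{L^\infty}+\sum_{j=1}^{m+2}\|\nabla^jb\|_{L^\infty}\le\delta .
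\end{equation}
Given $\eta\in(0,1)$, condition \eqref{mu} with $C_*$ large implies
\begin{equation}\label{eta}
L_\mu G_1\le\eta\lambda^2,\qquad G_{m+3}\le\eta\lambda^{m+5}.
\end{equation}
The rescaled force satisfies $\|\nabla^jf\|=\lambda^{-2-j}G_j$. Since $L_\mu\le\lambda$, we get $\|\nabla f\|\le\eta L_\mu^{-2}$ and, by interpolation, $\|\nabla^jf\|\le\eta$ for $1\le j\le m+3$. Agmon's inequality $\|F\|_{L^\infty}^2\le C\|F\|\|\nabla^2F\|$ for mean-free $F$ is scale invariant, so
\begin{equation}\label{force}
L_\mu\|g\|_{L^\infty}+\|\nabla^mg\|_{L^\infty}+\|\nabla^{m+2}g\|\le C\eta .
\end{equation}
We will choose $\delta$ first, then $\eta$ much smaller than $\delta$, and finally $C_*$.

Let $\varphi(x)=(1+|x|^2/64)^{-2}$ and $\varphi_y=\varphi(\cdot-y)$. Then
\begin{equation}\label{wt}
|\nabla\varphi|\le\tfrac14\varphi,\qquad (1+|x|)|\nabla\varphi|\le C\varphi .
\end{equation}
In particular, the values of $\varphi$ at points a bounded distance apart are comparable. For periodic $F$ define
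\[
\|F\|_y^2=\int_{\R^2}\varphi_y|F|^2\,dx,\qquad \|F\|_*=\sup_y\|F\|_y .
\]
The norm $\|F\|_*$ is comparable to the supremum of $\|F\|_{L^2(S)}$ over unit squares $S$, and $\|K*F\|_*\le\|K\|_{L^1(\R^2)}\|F\|_*$. The integral of $\|F\|_y^2$ over a period cell in $y$ equals $\|\varphi\|_{L^1}\|F\|^2$. Hence estimates in $\|\cdot\|_y$ that are uniform in $y$ imply their unweighted versions. In the next three lemmas all functions are smooth and $2\pi\lambda$-periodic, and the constants do not depend on $\lambda$.

\begin{Lem}\label{l:ell}
Let $b$ be divergence-free and $\beta=\curl b$. For $n\ge1$, $0<r\le1$ and $|\alpha|=n$,
\begin{align}
\|\nabla b\|_y&\le C(\|\beta\|_y+\|b\|_y),\label{e1}\\
\sum_{j=0}^nr^j\|\nabla^{j+1}b\|_y&\le C(\|\nabla b\|_y+r^n\|\nabla^n\beta\|_y),\label{e2}\\
\|[\partial^\alpha,b\cdot\nabla]\beta\|_y&\le C\|\nabla b\|_*(\|\nabla b\|_y+\|\nabla^{n+1}\beta\|_y).\label{e3}
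\end{align}
\end{Lem}

\begin{proof}
For \eqref{e1}, test $\Delta b=\nabla^\perp\beta$ with $\varphi_yb$ and use \eqref{wt}.

Put $a_j=r^j\|\nabla^{j+1}b\|_y$. Integration by parts gives $a_j^2\le Ca_{j-1}(a_{j+1}+a_j)$ for $j\ge1$. By Young's inequality and induction, $a_j\le\epsilon a_n+C_\epsilon a_0$ for $j<n$ and every $\epsilon>0$. Applying \eqref{e1} to the derivatives of $b$ of order $n$ gives $a_n\le C(r^n\|\nabla^n\beta\|_y+a_{n-1})$. These two bounds imply \eqref{e2}.

Let $V=\nabla b$. The commutator is a sum of products of components of $\nabla^iV$ and $\nabla^{n-i}V$. On a unit square $S$, the Gagliardo--Nirenberg inequality gives, for $0\le i\le n$,
\[
\|\nabla^iV\|_{L^4(S)}\le C\|V\|_{L^2(S)}^{1-\vartheta_i}\|V\|_{H^{n+1}(S)}^{\vartheta_i},\qquad \vartheta_i=\frac{i+1/2}{n+1}.
\]
Since $\vartheta_i+\vartheta_{n-i}=1$, each product is bounded in $L^2(S)$ by $C\|V\|_*\|V\|_{H^{n+1}(S)}$. Square, multiply by $\max_S\varphi_y$ and sum over a tiling of the plane. Then \eqref{e2}, with $r=1$ and $n+1$ in place of $n$, gives \eqref{e3}.
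\end{proof}

The next lemma shows that the logarithm in the Biot--Savart law does not affect the part of the vorticity that is the curl of a bounded field.

\begin{Lem}\label{l:bs}
If $b$ is divergence-free and $\beta=\curl b=\theta+\curl z$, then
\[
\|\nabla b\|_*\le C\left(\|\beta\|_*+\|z\|_*+L_\mu\|\theta\|_{L^\infty}\right).
\]
\end{Lem}

\begin{proof}
The kernel of $\nabla^je^{s\Delta}$ on $\R^2$ has $L^1$ norm $Cs^{-j/2}$. Thus the divergence-free field
\[
b-e^\Delta b=-\int_0^1\nabla^\perp e^{s\Delta}\beta\,ds
\]
and its curl $\beta-e^\Delta\beta$ are both bounded by $C\|\beta\|_*$ in the norm $\|\cdot\|_*$. By \eqref{e1}, so is its gradient. It remains to bound
\[
\nabla e^\Delta b=-\int_1^\infty\nabla\nabla^\perp e^{s\Delta}(\theta+\curl z)\,ds .
\]
The integrand involving $z$ has norm at most $Cs^{-3/2}\|z\|_*$. The integrand involving $\theta$ is at most $Cs^{-1}\|\theta\|_{L^\infty}$, which we use for $s\le\lambda^2$. For $s\ge\lambda^2$ its Fourier series bounds it by
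\[
\|\theta\|_{L^\infty}\sum_{l\in\mathbb Z^2\setminus\{0\}}\lambda^{-2}|l|^2e^{-s|l|^2/\lambda^2},
\]
whose integral over that range is at most $C\|\theta\|_{L^\infty}$.
\end{proof}

For a time-dependent divergence-free field $b$, set $\LL_b=\partial_t+b\cdot\nabla-\Delta+1$. Let $\bar b(t,y)$ be the mean of $b(t)$ over the unit square centered at $y$. A \emph{path of $b$} is a solution of $X'=\bar b(t,X)$. One path passes through each point $(t,y)$, and it is defined on the whole time interval.

\begin{Lem}\label{l:en}
There is an absolute constant $c_0>0$ with the following property. Suppose that $\LL_bF=MF+H+\nabla\cdot K$, where $M$ is a matrix field and $\|\nabla b\|_*+\|M\|_*\le c_0$. Then along every path $X$ of $b$,
\[
\frac d{dt}\|F\|_X^2+\|F\|_X^2+\|\nabla F\|_X^2\le C\left(\|H\|_X^2+\|K\|_X^2\right).
\]
\end{Lem}

\begin{proof}
Let $N=\|F\|_X^2+\|\nabla F\|_X^2$. Testing with $\varphi_XF$ and using \eqref{wt}, we find
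\[
\frac12\frac d{dt}\|F\|_X^2+N\le\int_{\R^2}\left(\tfrac12|b-X'||\nabla\varphi_X|+|M|\varphi_X\right)|F|^2\,dx+\frac N8+C(\|H\|_X+\|K\|_X)N^{1/2}.
\]
We have $|\nabla\bar b|\le C\|\nabla b\|_*$. Together with the Poincar\'e inequality, this gives
\[
\|b-X'\|_{L^2(S)}\le C(1+\dist(X,S))\|\nabla b\|_*
\]
for each unit square $S$. By the second bound in \eqref{wt}, the part of the integral over $S$ is at most $Cc_0(\max_S\varphi_X)\|F\|_{L^4(S)}^2$. Since $H^1(S)\subset L^4(S)$, summing over a tiling bounds the integral by $Cc_0N$. Take $c_0$ small and apply Young's inequality.
\end{proof}

\subsection{The absorbing set: Proof of Theorem~\ref{t:abs}}
By Proposition~\ref{p:nash} and \eqref{eta}, the rescaled vorticity satisfies $L_\mu\|\omega\|_{L^\infty}\le C\eta$ for large times. Lemma~\ref{l:bs} with $z=0$ then gives $\|\nabla u\|_*\le C\eta$. Let $n=m+3$. For $|\alpha|=n$,
\[
\LL_u\partial^\alpha\omega=\partial^\alpha\omega-[\partial^\alpha,u\cdot\nabla]\omega+\partial^\alpha g .
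\]
We regard the last term as a divergence, noting that $\|\nabla^{n-1}g\|_*\le C\eta$ by \eqref{force}. For small $\eta$, Lemma~\ref{l:en} and \eqref{e3} give, along every path of $u$,
\[
\frac d{dt}\|\nabla^n\omega\|_X^2+\|\nabla^n\omega\|_X^2+\|\nabla^{n+1}\omega\|_X^2\le C\|\nabla^n\omega\|_X^2+C\eta^2\left(1+\|\nabla^{n+1}\omega\|_X^2\right).
\]
By \eqref{e2}, $\|\nabla^n\omega\|_X\le Cr\|\nabla^{n+1}\omega\|_X+Cr^{-n}\eta$. Fix $r$ small, depending only on $m$. For small $\eta$ we obtain
\[
\frac d{dt}\|\nabla^n\omega\|_X^2+\|\nabla^n\omega\|_X^2\le C\eta^2 .
\]
This holds on all paths, so $\|\nabla^n\omega\|_*\le C\eta$ for large times. By \eqref{e2}, $\|\nabla u\|_{H^{m+3}(S)}\le C\eta$ on every unit square. The Sobolev embedding gives $\|\nabla^ju\|_{L^\infty}\le C\eta$ for $1\le j\le m+2$. Hence $u(t)\in\B_\mu$ if $\eta$ is small relative to $\delta$. \qed

\subsection{Synchronization without hyperviscosity: Proof of Theorem~\ref{t:main}}\label{ss:sync}
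We take $\eta$ so small that the right side of \eqref{force} is at most $\delta$. Let $v$ be the maximal smooth solution from Lemma~\ref{l:up}. Square \eqref{bal} with $\phi=w$, multiply by $\varphi_y(x)$ and integrate in $x$. Then apply \eqref{e2} with $r=h$ and $n=m+1$. Since $h\le\kappa h\le\delta$, we obtain
\begin{equation}\label{err}
\|e\|_y+h^m\|\nabla^me\|_y\le C\kappa\sum_{j=1}^{m+2}h^j\|\nabla^jw\|_y\le C\delta\left(\|\nabla w\|_y+h^m\|\nabla^{m+1}\xi\|_y\right).
\end{equation}
This is where the relation between order and level is used: the last norm is the one dissipated in the estimate of $\nabla^m\xi$.

\medskip\noindent\emph{Step 1: a uniformly local bound on $v$.}
We claim that, as long as $v$ exists,
\begin{equation}\label{Y}
\|\nabla v(t)\|_*\le C\delta .
\end{equation}
Suppose that $\|\nabla v\|_*\le Y$ on $[0,T]$, where $Y\le\min\{1,c_0/2\}$. The curl of \eqref{ng} is
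\begin{equation}\label{zeta}
\LL_v\zeta=g+\omega+\curl e .
\end{equation}
Let $z$ be the periodic solution of the linear system
\begin{equation}\label{z}
\LL_vz_i=-\sum_{j=1}^2(\partial_iv_j)z_j+e_i,\qquad z(0)=0 .
\end{equation}
The vector with components $v\cdot\nabla z_i+\sum_j(\partial_iv_j)z_j$ equals $(\curl z)v^\perp+\nabla(v\cdot z)$, where $v^\perp=(-v_2,v_1)$. Its curl is $v\cdot\nabla\curl z$. Therefore $\theta=\zeta-\curl z$ solves $\LL_v\theta=g+\omega$ with $\theta(0)=\curl v_0$. The maximum principle, \eqref{resc} and \eqref{force} give
\begin{equation}\label{theta}
L_\mu\|\theta\|_{L^\infty}\le2\delta .
\end{equation}

Along a path $X$ of $v$, set
\[
\mathcal E=\|z\|_X^2+\|\zeta\|_X^2+h^{2m}\|\nabla^m\zeta\|_X^2,\qquad D=h^{2m}\|\nabla^{m+1}\zeta\|_X^2 .
\]
Apply Lemma~\ref{l:en} to \eqref{z}, to \eqref{zeta}, and to
\[
\LL_v\partial^\alpha\zeta=\partial^\alpha(g+\omega)-[\partial^\alpha,v\cdot\nabla]\zeta+\curl\partial^\alpha e,\qquad|\alpha|=m .
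\]
The curls are treated as divergence terms. The commutator vanishes if $m=0$ and is bounded by \eqref{e3} otherwise. Adding the three inequalities, the last multiplied by $h^{2m}$, we find
\[
\mathcal E'+\mathcal E+D\le C\delta^2+CY^2(Y^2+D)+C\left(\|e\|_X^2+h^{2m}\|\nabla^me\|_X^2\right).
\]
Since $u\in\B_\mu$, estimate \eqref{err} bounds the last term by $C\delta^2(1+D)$. If $\delta$ and $Y$ are smaller than a constant depending only on $m$, the terms containing $D$ are absorbed, and $\mathcal E'+\mathcal E\le C(\delta^2+Y^4)$. Also $\mathcal E(0)\le C\delta^2$, because $v_0\in\B_\mu$. As the path was arbitrary,
\[
\|z\|_*+\|\zeta\|_*\le C(\delta+Y^2)\quad\text{on }[0,T].
\]
Lemma~\ref{l:bs} and \eqref{theta} now give $\|\nabla v\|_*\le C_0(\delta+Y^2)$ on $[0,T]$, where $C_0$ depends only on $m$. We may assume that $\|\nabla v_0\|_*\le C_0\delta$ as well. Take $Y=3C_0\delta$, with $\delta$ so small that the preceding restrictions hold and $Y^2\le\delta$. Then the bound $3C_0\delta$ on $[0,T]$ improves to $2C_0\delta$. By continuity, \eqref{Y} follows.

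\medskip\noindent\emph{Step 2: decay of the error.}
We now use unweighted norms. Subtracting \eqref{nse} from \eqref{ng} and testing with $w$ gives
\begin{equation}\label{L2}
\frac12\frac d{dt}\|w\|^2+\|w\|^2+\|\nabla w\|^2\le\delta\|w\|^2+\|e\|\|w\| .
\end{equation}
The vorticity of the error satisfies $\LL_v\xi=\curl e-w\cdot\nabla\omega$. Hence, for $|\alpha|=n\in\{0,m\}$,
\[
\LL_v\partial^\alpha\xi=\curl\partial^\alpha e-\partial^\alpha(w\cdot\nabla\omega)-[\partial^\alpha,u\cdot\nabla]\xi-[\partial^\alpha,w\cdot\nabla]\xi .
\]
The second and third terms on the right contain only derivatives of $u$ of orders $1$ to $m+2$. Their norms are therefore at most $C\delta\|w\|_{H^{n+1}}$. By \eqref{Y} we have $\|\nabla w\|_*\le C\delta$, so the unweighted form of \eqref{e3} bounds the last term by $C\delta\|w\|_{H^{n+2}}$. By Plancherel's theorem, $\|w\|_{H^{n+2}}\le C(\|w\|+\|\nabla^{n+1}\xi\|)$. Thus
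\begin{equation}\label{Hn}
\frac12\frac d{dt}\|\nabla^n\xi\|^2+\|\nabla^n\xi\|^2+\|\nabla^{n+1}\xi\|^2\le C\delta\left(\|w\|+\|\nabla^{n+1}\xi\|\right)\|\nabla^n\xi\|+\|\nabla^ne\|\|\nabla^{n+1}\xi\| .
\end{equation}
Put
\[
\mathcal G=\|w\|^2+\|\xi\|^2+h^{2m}\|\nabla^m\xi\|^2,\qquad \mathcal D=\|\nabla w\|^2+\|\nabla\xi\|^2+h^{2m}\|\nabla^{m+1}\xi\|^2 .
\]
The unweighted form of \eqref{err} gives $\|e\|+h^m\|\nabla^me\|\le C\delta\mathcal D^{1/2}$. Add \eqref{L2} to the two inequalities \eqref{Hn}, each multiplied by $h^{2n}$. The result is
\[
\tfrac12\mathcal G'+\mathcal G+\mathcal D\le C\delta(\mathcal G+\mathcal D).
\]
Our last requirement on $\delta$ is $C\delta\le1/2$. Then $\mathcal G'+\mathcal G\le0$, which is \eqref{decay} in the original variables. In particular $\|\nabla w(t)\|^2\le e^{-\mu t}\mathcal N(w(0))$. Lemma~\ref{l:up} shows that $v$ is global and that \eqref{all} holds. \qed

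\subsection{Spurious steady states: Proof of Theorem~\ref{t:sharp}}
For a smooth, mean-free, divergence-free field $W$, let $\FF(W)=-\nu\Delta W+P_\sigma(W\cdot\nabla)W$.

\begin{Lem}\label{l:plant}
Suppose that a sequence of such fields has $\nabla^kW_n\not\equiv0$ on every patch, and
\begin{equation}\label{small}
\|W_n\|_{H^{k-1}}+\|\FF(W_n)\|_{H^m}=o\Big(\min_q\|\nabla^kW_n\|_{L^2(Q_q)}\Big).
\end{equation}
Then for all large $n$ there is an $\varepsilon$-perturbation $J$ of $I$ with $\mu JW_n=-\FF(W_n)$.
\end{Lem}

\begin{proof}
Let $a_{n,q}=\|\nabla^kW_n\|_{L^2(Q_q)}$, and define
\[
R^{(q)}\phi=-a_{n,q}^{-2}\,\langle\nabla^k\phi,\nabla^kW_n\rangle_{L^2(Q_q)}\left(I^{(q)}W_n+\mu^{-1}\FF(W_n)\right).
\]
Then $(I^{(q)}+R^{(q)})W_n=-\mu^{-1}\FF(W_n)$ on each patch, so $\mu JW_n=-\FF(W_n)$. By \eqref{small}, $W_n/a_{n,q}$ tends weakly to zero in $H^k(Q_q)$. The operator $I^{(q)}$ is bounded and of finite rank, so $\|I^{(q)}W_n\|_{H^m(Q_q)}=o(a_{n,q})$. Hence $\|R^{(q)}\phi\|_{H^m(Q_q)}\le o(1)\|\nabla^k\phi\|_{L^2(Q_q)}$ on each of the finitely many patches.
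\end{proof}

\begin{proof}[Proof of (i)]
Take $W_n=(\sin nx_2,0)$, so that $\FF(W_n)=\nu n^2W_n$. The left side of \eqref{small} is $O(n^{k-1}+n^{m+2})$, and $\|\nabla^kW_n\|_{L^2(Q_q)}$ is of exact order $n^k$. Since $k\ge m+3$, Lemma~\ref{l:plant} applies. For $u=aW_n$ and $f=\nu n^2u$ we get $f+\mu Ju=0$. This is \eqref{ng} with $v=0$.
\end{proof}

\begin{proof}[Proof of (ii)]
If $\mu JW=-\FF(W)$, then $v=W$ solves \eqref{ng} with $f=u=0$. So it suffices to verify \eqref{small}. Fix an integer $N$ such that every patch contains a period cell of side $2\pi/N$. The substitution $W\mapsto\nu NW(N\cdot)$ changes $\FF(W)$, computed with viscosity one, into $\nu^2N^3\FF(W)(N\cdot)$. It is therefore enough to show, for $\nu=1$ and $m\ge1$, that the ratio
\begin{equation}\label{ratio}
\left(\|W\|_{\dot H^{m+1}}+\|\FF(W)\|_{\dot H^m}\right)\big/\|W\|_{\dot H^{m+2}}
\end{equation}
can be made arbitrarily small.

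We place a small eddy at a stagnation point of a strong cellular flow. The field $b=(\sin x_1\cos x_2,-\cos x_1\sin x_2)$ satisfies $-\Delta b=2b$ and $b\cdot\nabla\curl b=0$. Moreover $nb(y/n)\to(y_1,-y_2)$ in $C^\infty_{\rm loc}$. Given a nonzero real $\Psi\in C_c^\infty(\R^2)$, put $\Theta=\Delta\Psi$. For large $n$ define a periodic field by
\[
W(x)=n^2b(x)+n^{1/2}(\nabla^\perp\Psi)(nx),\qquad x\in[-\pi,\pi]^2 .
\]
Then $\curl W=n^2\curl b+n^{3/2}\Theta(nx)$ and $\curl\FF(W)=2n^2\curl b+n^{7/2}Z_n(nx)$, where
\[
Z_n(y)=-\Delta\Theta+nb(y/n)\cdot\nabla\Theta+n^{-1}\nabla^\perp\Psi\cdot(\nabla\curl b)(y/n)+n^{-1/2}\nabla^\perp\Psi\cdot\nabla\Theta .
\]
The functions $Z_n$ converge in $C_c^\infty$ to $Z=-\Delta\Theta+y_1\partial_1\Theta-y_2\partial_2\Theta$. Since $m+3/2>2$, it follows that
\[
\|\FF(W)\|_{\dot H^m}=n^{m+3/2}\left(\|\nabla^{m-1}Z\|_{L^2(\R^2)}+o(1)\right),\qquad
\|W\|_{\dot H^{m+2}}=n^{m+3/2}\left(\|\nabla^{m+1}\Theta\|_{L^2(\R^2)}+o(1)\right),
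\]
while $\|W\|_{\dot H^{m+1}}=o(n^{m+3/2})$. So \eqref{ratio} converges, as $n\to\infty$, to
\begin{equation}\label{ratio2}
\|\nabla^{m-1}Z\|_{L^2(\R^2)}\big/\|\nabla^{m+1}\Theta\|_{L^2(\R^2)} .
\end{equation}

It remains to make \eqref{ratio2} small. By density, and by passing to the real or imaginary part, we may allow $\Psi$ to be a complex Schwartz function. In the positive quadrant of frequency space use the coordinates $\sigma=(re^{-s},e^s)$, with $r>0$ and $s\in\R$. They follow the wave vectors of Kelvin's plane waves in a linear strain. We have $d\sigma=dr\,ds$ and
\[
\hat Z=\left(\partial_s+|\sigma|^2\right)\hat\Theta,\qquad|\sigma|^2=e^{2s}+r^2e^{-2s}.
\]
Take $\hat\Theta=A(r)\Gamma(s)$, with nonzero $A\in C_c^\infty(0,\infty)$ and $\Gamma\in C_c^\infty(\R)$. Then $\hat\Psi=-|\sigma|^{-2}\hat\Theta$ is smooth and compactly supported. As the support of $A$ shrinks to $0$, the ratio \eqref{ratio2} tends to
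\[
\big\|e^{(m-1)s}(\Gamma'+e^{2s}\Gamma)\big\|_{L^2(\R)}\Big/\big\|e^{(m+1)s}\Gamma\big\|_{L^2(\R)} .
\]
Choose $\Gamma(s)=\exp(-e^{2s}/2)\chi(s/T)$, where $\chi\in C_c^\infty(\R)$ equals one on $[-1,1]$ and $T\ge1$. The denominator is bounded below independently of $T$, and
\[
\Gamma'+e^{2s}\Gamma=T^{-1}\exp(-e^{2s}/2)\chi'(s/T).
\]
Because $m\ge1$, the function $e^{(m-1)s}\exp(-e^{2s}/2)$ is bounded on $\R$. The numerator is therefore $O(T^{-1/2})$, and letting $T\to\infty$ finishes the proof.
\end{proof}

\subsection{Interpolants of level two: Proof of Theorem~\ref{t:two}}

\begin{proof}[Proof of (i)]
The enstrophy balance for the error gives
\[
\frac d{dt}\|\nabla w\|^2+2\nu\|\Delta w\|^2+2\mu\|\nabla w\|^2\le2\mu\|e\|\|\Delta w\|+2\|w\|_{L^\infty}\|\Delta u\|\|\nabla w\| .
\]
If $c\le1/4$, then \eqref{two} bounds the first term on the right by $\nu\|\Delta w\|^2+\frac\mu2\|\nabla w\|^2$. Splitting the Fourier series at frequency $\lambda$ gives $\|w\|_{L^\infty}\le C(L_\mu^{1/2}\|\nabla w\|+\lambda^{-1}\|\Delta w\|)$. By Young's inequality,
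\[
\frac d{dt}\|\nabla w\|^2\le\left(-\tfrac54\mu+CL_\mu\mu^{-1}\|\Delta u\|^2\right)\|\nabla w\|^2 .
\]
The hypothesis on $\mu$ ensures $CL_\mu\nu^2G^2\le\mu^2/4$. By \eqref{pal} and Gronwall's inequality, $\|\nabla w\|^2=O(e^{-\mu t})$. Now apply Lemma~\ref{l:up}.
\end{proof}

\begin{proof}[Proof of (ii)]
The feedback need not vanish on the boundary, so we gain regularity through time derivatives, using the complex-time method of Foias and Temam. Let $A$ be the Stokes operator. We use two classical results. First, $u$ extends to a bounded holomorphic function with values in the complexified $D(A)$ on a strip $|\operatorname{Im}\tau|<d$ \cite[Chapter 12]{CF}; we take $d\le1/2$. Second, $\|A^{-1}P_\sigma F\|_{H^{s+1}}\le C_s\|F\|_{H^{s-1}}$ for integers $s\ge1$ \cite[Chapter I, Section 2]{Te}.

Write the error equation as
\begin{equation}\label{dir}
w'+\nu Aw+\mu w=R,\qquad R=P_\sigma\left(\mu e-u\cdot\nabla w-w\cdot\nabla u-w\cdot\nabla w\right).
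\end{equation}
Let $\varrho_1=\varrho+\sup\|\nabla u_0\|$, with the supremum taken over the attractor. For real or complex fields,
\[
\|u\cdot\nabla w\|+\|w\cdot\nabla u\|\le C\|Au\|\|\nabla w\|,\qquad\|w\cdot\nabla w\|\le C\|\nabla w\|^{3/2}\|Aw\|^{1/2}.
\]
While $\|\nabla w\|\le2\varrho_1$, these terms sum to at most $\frac\nu8\|Aw\|+M\|\nabla w\|$, where $M=M(\Omega,\nu,f,\varrho)$. For small $c$, \eqref{two} gives $\mu\|e\|\le\frac\nu8\|Aw\|+\frac14\sqrt{\mu\nu}\|\nabla w\|$. With $\mu_0=16M^2/\nu$ we obtain
\begin{equation}\label{R}
\|R\|\le\tfrac\nu4\|Aw\|+\tfrac12\sqrt{\mu\nu}\,\|\nabla w\| .
\end{equation}
Along a segment $\tau=t+re^{i\vartheta}$ in the strip, testing \eqref{dir} with $Aw$ then gives
\[
\frac12\frac d{dr}\|\nabla w\|^2+\left(\cos\vartheta-\tfrac12\right)\left(\nu\|Aw\|^2+\mu\|\nabla w\|^2\right)\le0 .
\]
For $|\vartheta|\le\pi/4$ the norm $\|\nabla w\|$ does not increase, so it never exceeds $\varrho_1$. For $\vartheta=0$ it decays at the rate $\mu/2$.

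These estimates hold uniformly for the Galerkin approximations of \eqref{dir} in the eigenfunctions of $A$. The approximations are thus holomorphic on $\{|\operatorname{Im}\tau|<\min(d,\operatorname{Re}\tau)\}$. Following the real axis and then a segment with $\vartheta=\pm\pi/4$, we get $\|\nabla w(\tau)\|\le Ce^{-\mu\operatorname{Re}\tau/2}$ there. This region contains the sets $\Sigma_s=\{\tau:\dist(\tau,[1,\infty))<2^{-s}d\}$, $s\ge0$. Cauchy's estimate gives the same decay for $\|w'\|$ on $\Sigma_2$, and then \eqref{dir} and \eqref{R} give it for $\|Aw\|$. Passing to the limit, we obtain a global strong solution that is holomorphic on $\Sigma_2$ and obeys these bounds. Uniqueness follows from the $H^1$ estimate for the difference of two strong solutions, in which the feedback is absorbed as above.

Suppose now that, for some integer $s\ge2$,
\begin{equation}\label{ind}
\|u(\tau)\|_{H^s}\le C_s,\qquad\|w(\tau)\|_{H^s}\le C_se^{-\mu\operatorname{Re}\tau/2}\qquad\text{on }\Sigma_s .
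\end{equation}
Cauchy's formula gives the same bounds for $u'$ and $w'$ on $\Sigma_{s+1}$. Since $H^s$ is an algebra, $\|a\cdot\nabla b\|_{H^{s-1}}\le C\|a\|_{H^s}\|b\|_{H^s}$ for divergence-free $a$. Since $I$ has finite rank and smooth range, $\|Iw\|_{H^{s-1}}\le C\|w\|_{H^2}$. Stokes regularity, applied to \eqref{nse} and \eqref{dir}, yields \eqref{ind} with $s+1$ in place of $s$. The case $s=2$ was proved above, and every $\Sigma_s$ contains $[1,\infty)$.
\end{proof}

\appendix

\section{Well-posedness and smoothing of the error}\label{s:app}

\begin{Lem}\label{l:up}
Let $I:H^k(\T^2)^2\to L^2(\T^2)^2$ be bounded and of finite rank, with smooth range. Then \eqref{ng} has a unique maximal smooth solution. If $\|\nabla w(t)\|\le Me^{-\mu t/2}$ on its interval of existence, then the solution is global and \eqref{all} holds for every $s$.
\end{Lem}

\begin{proof}
Let $s\ge\max\{k,2\}$ be an integer. The operator $P_\sigma I$ is bounded on $H^s$. The usual contraction argument for the Navier--Stokes equations therefore gives a unique local solution in $H^s$, which continues as long as this norm stays bounded. Below, constants may depend on $s,\nu,\mu,I,u$ and $M$.

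Write the nonlinear terms in divergence form and use the product estimate $\|ab\|_{H^s}\le C(\|a\|_{L^\infty}\|b\|_{H^s}+\|a\|_{H^s}\|b\|_{L^\infty})$. Since $u$ is bounded in $H^s$,
\[
\frac12\frac d{dt}\|w\|_{\dot H^s}^2+\nu\|w\|_{\dot H^{s+1}}^2\le C(1+\|w\|_{L^\infty})\|w\|_{\dot H^s}\|w\|_{\dot H^{s+1}} .
\]
Interpolation and the inequalities of Agmon and Poincar\'e give
\[
\|w\|_{\dot H^s}\le\|\nabla w\|^{\frac1s}\|w\|_{\dot H^{s+1}}^{1-\frac1s},\qquad\|w\|_{L^\infty}\le C\|\nabla w\|^{1-\frac1{2s}}\|w\|_{\dot H^{s+1}}^{\frac1{2s}} .
\]
The cubic term is thus at most $CM\|\nabla w\|^{1/(2s)}\|w\|_{\dot H^{s+1}}^{2-1/(2s)}$. By Young's inequality, the whole right side plus $\mu\|w\|_{\dot H^s}^2$ is at most $\nu\|w\|_{\dot H^{s+1}}^2+C\|\nabla w\|^2$. Hence
\[
\frac d{dt}\|w\|_{\dot H^s}^2+2\mu\|w\|_{\dot H^s}^2\le C\|\nabla w\|^2 .
\]
This inequality used only the bound $\|\nabla w\|\le M$. So no Sobolev norm can blow up while the $H^1$ norm is bounded, and the maximal time of existence is the same for all $s$. Under the hypothesis of the lemma that time is infinite, and Gronwall's inequality gives \eqref{all}.
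\end{proof}

\end{document}
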